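# Smoothed analysis of feasibility-based bounds tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility Based Bounds Tightening is usually fast and occasionally very slow. We ask how likely the slow case is. Consider inequalities built from Lipschitz operators on a bounded box, convex or not, with or without integer variables, and perturb the right-hand sides at random. We prove that, with high probability, the distance to the limit point of the perturbed instance never exceeds the progress of the current iteration by more than a factor polynomial in the problem dimensions, the Lipschitz constant and the inverse noise level. Convergence is therefore linear. The iteration count has a tail of order at most $1/t$, and this order is attained. For continuous variables we also obtain a polynomial iteration bound in the presence of linear equalities that are solvable in the box, provided their nonzero coefficients and the variable bounds are perturbed too. Examples show that linear equalities need the coefficient noise, and that for nonlinear equalities even this is not enough.

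**Keywords:** global optimization, MINLP, range reduction, constraint propagation, smoothed analysis.

## 1 Introduction

This paper estimates the probability that Feasibility Based Bounds Tightening (FBBT) is slow on a system of the form

$$\left.\begin{array}{rl}\forall i\le m & g_i(x)\le b_i\\ & Ex=d\\ \forall j\le n & x_j\in\Lambda_j.\end{array}\right\}\tag{1}$$

The variables are scaled to lie in $\Omega=[0,1]^n$. Each $\Lambda_j$ is a closed subset of $[0,1]$ containing $0$ and $1$: the whole interval for a continuous variable, and a grid for an integer one. The $g_i$ need not be convex.

FBBT shrinks the variable ranges by repeatedly propagating them through the constraints, and spatial Branch-and-Bound codes call it throughout the search. It may approach its limit arbitrarily slowly. Belotti, Cafieri, Lee and Liberti [1] showed that, for linear constraints and continuous variables, the limit can be computed by a Linear Program (LP) instead. Yet only three of their 172 test instances showed clear signs of nonconvergence.

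The existing theory concerns the worst case. Slow convergence is discussed in [3], and stopping when progress falls below a tolerance does not give a polynomial algorithm [2]. With integer variables, deciding whether the limit is nonempty is **NP**-complete even for linear inequalities [4]. A tolerance may also stop the algorithm too early, since small steps can precede large ones. Sofranac, Gleixner and Pokutta [5] call this *premature stalling* and find experimentally that it is rare. We know of no probabilistic analysis of either phenomenon.

Our main result is that slow convergence is unlikely after a small random perturbation of the data, in two settings.

- For inequalities built from Lipschitz operators, a single random number added to all right-hand sides suffices. With probability at least $1-\eta$, the remaining error is always at most $K$ times the current progress, where $K$ is polynomial in the parameters and linear in $1/\eta$. This also limits premature stalling (Thm. 3.1).
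- When all variables are continuous, we can add linear equalities that have a solution in $\Omega$. If their nonzero coefficients and the variable bounds are perturbed too, then with high probability accuracy $\varepsilon$ takes a number of iterations polynomial in the parameters and linear in $\log(1/\varepsilon)$ (Thm. 4.5).

In both cases the limit is that of the perturbed instance, and it may be empty.

The framework is the smoothed analysis of Spielman and Teng [6]. Perturbations that preserve sparsity are advocated in [7]. The closest results concern other iterations: belief propagation for matchings and flows, where a $1/t$ tail also appears [8], and policy and value iteration for deterministic games [9, 10]. Those analyses exploit the structure of optimal matchings, flows or policies, which nonlinear constraints lack. We borrow three classical ideas: the Hardy–Littlewood maximal inequality [11], the one-coefficient-at-a-time argument of the isolation lemma [12], and the polygon inequalities found in the work of Camion and Hoffman [13].

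Sect. 2 defines the operator and the perturbations. Sect. 3 treats inequalities and Sect. 4 adds linear equalities. Sect. 5 gives slow instances that delimit the theorems.

## 2 The FBBT algorithm

A *box* is a product of compact intervals, or the empty set. For a nonempty box $X$, let $w(X)$ be its vector of widths and put $\mu(X)=1+\sum_j w_j(X)$. Put $\mu(\emptyset)=0$. The distance $\operatorname{dist}$ between nonempty boxes is the largest difference between corresponding endpoints.

### 2.1 Expression trees

Each $g_i$ is given by a tree whose leaves are constants or variables. A variable may label several leaves. Each inner node $z$ carries an operator $\otimes_z$. We use the tightest inverse of each operator and recompute the inner intervals in each pass, as in [14].

Let $X\subseteq\Omega$ be a nonempty box. The upward phase gives each node $v$ an interval $U_v$. At a leaf this is $X_j$ or the constant. At an inner node $z$ it is the image under $\otimes_z$ of $\prod_u U_u$, where $u$ ranges over the children of $z$.

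The downward phase starts from $D_{\rm root}=U_{\rm root}\cap(-\infty,b_i]$. For a child $u$ of $z$, take the tuples in the above product whose image lies in $D_z$, and let $D_u$ be the interval hull of their $u$-th coordinates. The output $R_i(X,b_i)$ is empty if $D_{\rm root}$ is. Otherwise it is obtained by intersecting each $X_j$ with the intervals $D_u$ of all leaves labelled $x_j$.

We assume that, on the product of intervals arising from $X=\Omega$, each $\otimes_z$ is Lipschitz with constant $\ell_{zu}$ in its argument $u$. Set $\lambda_v=1$ at variables, $\lambda_v=0$ at constants, and $\lambda_z=\sum_u\ell_{zu}\lambda_u$. Let $L$ be an upper bound on $\lambda_{\rm root}$ over all trees. For a linear form $a\cdot x$ we have $\lambda_{\rm root}=\|a\|_1$.

**Lemma 2.1.** *Let $X,X'\subseteq\Omega$ and $R_i(X,b_i)$ be nonempty. If both $X$ and $R_i(X,b_i)$ are within distance $\delta$ of $X'$, then $R_i(X',b_i+L\delta)=X'$.*

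*Proof.* Use primes for the pass on $(X',b_i+L\delta)$. Upward induction gives $\operatorname{dist}(U_v,U'_v)\le\lambda_v\delta$. We show by downward induction that

$$D'_v\supseteq U'_v\cap\big(D_v+\lambda_v\delta[-1,1]\big).\tag{2}$$

The right-hand side is a nonempty interval whose endpoints are within $\lambda_v\delta$ of those of $D_v$. At the root, (2) holds because $\lambda_{\rm root}\le L$.

Let $u$ be a child of $z$. Let $y'$ be an endpoint of the right-hand side of (2) for $u$, and let $y$ be the corresponding endpoint of $D_u$. Some tuple with $u$-th coordinate $y$ has its image in $D_z$. Replace $y$ by $y'$, and move every other coordinate to the nearest point of its primed upward interval. The image moves by at most $\lambda_z\delta$ and lies in $U'_z$, hence in $D'_z$. Thus $y'\in D'_u$, which proves (2).

At a leaf labelled $x_j$, the interval $D_u$ contains the $j$-th side of $R_i(X,b_i)$. So (2) gives $D'_u=X'_j$. □

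### 2.2 The operator and its fixed point

For a row $r$ of $E$, let $P_r(X)$ be the smallest box containing $\{x\in X: E_rx=d_r\}$. This is what interval propagation computes on a linear equality. The box $\mathcal F_b(X)$ is obtained by intersecting all the $R_i(X,b_i)$ and $P_r(X)$, and then rounding the $j$-th side inwards to $\Lambda_j$ for each $j$. We set $\mathcal F_b(\emptyset)=\emptyset$.

The operator $\mathcal F_b$ is monotone in $X$ and in $b$, and $\mathcal F_b(X)\subseteq X$. By Tarski's theorem [15] it has a greatest fixed point $G(b)\subseteq\Omega$, which grows with $b$. The iterates $X^0=\Omega$, $X^{t+1}=\mathcal F_b(X^t)$ all contain $G(b)$. For $0<\varepsilon<1$ define

$$e_t=\mu(X^t)-\mu(G(b)),\qquad T(\varepsilon)=\inf\{t: e_t\le\varepsilon\}.$$

At time $T(\varepsilon)$, either $X^t=G(b)=\emptyset$ or every bound is within $\varepsilon$ of its value in $G(b)$. We remark that processing the constraints sequentially gives boxes between $G(b)$ and $X^t$, so our upper bounds on $T$ also cover that variant.

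### 2.3 Perturbing the right-hand sides

Fix any $\bar b\in\mathbb R^m$ and $\sigma>0$. We allow two models, each with a parameter $\psi$.

- **(P1)** $b=\bar b+s\mathbf 1$ with $s$ uniform on $[0,\sigma]$, and $\psi=1/\sigma$.
- **(P2)** $b$ is uniform on $\bar b+[0,\sigma]^m$, and $\psi=m/\sigma$.

Both relax the inequalities, so the computed ranges remain valid for $\bar b$. Increasing $L$ if necessary, we assume $L\psi\ge1$. Throughout, $0<\eta<1$ and

$$K_0=2(n+1)\psi/\eta .$$

The next lemma is the maximal inequality in the form we need.

**Lemma 2.2.** *Let $f:\mathbb R^m\to[0,n+1]$ be nondecreasing. With probability at least $1-\eta$,*

$$f(b+s\mathbf 1)\le f(b)+K_0s\quad\text{for all }s\ge0.\tag{3}$$

*Proof.* Call $b$ bad if (3) fails. By monotonicity it suffices to test rational $s$, so the bad set is Lebesgue measurable, as is its trace on any line of direction $\mathbf 1$.

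On such a line write $h(y)=f(b^\circ+y\mathbf 1)$. Every bad $y$ lies in an open interval $(y',y'')$ with $h(y'')-h(y')>K_0(y''-y')$. A compact set of bad points has a minimal finite cover by such intervals, and this cover splits into two families of disjoint intervals. Each family has total length at most $(n+1)/K_0$. So the bad $y$ have measure at most $\eta/\psi$, which settles (P1).

In (P2), every point of the cube is $b^\circ+y\mathbf 1$ with $b^\circ$ in one of the $m$ lower facets. By Fubini's theorem the bad part of the cube has volume at most $m\sigma^{m-1}\eta/\psi=\eta\sigma^m$. □

## 3 FBBT in the inequality case

A box on which FBBT makes little progress is an exact fixed point of a slightly relaxed instance. Lemma 2.2 controls all these relaxations at once, however small they are.

**Theorem 3.1.** *Suppose (1) has no equalities and $b$ follows (P1) or (P2). Let $K=2(n+1)L\psi/\eta$. With probability at least $1-\eta$, every box $X$ with endpoints in the sets $\Lambda_j$ satisfies*

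$$\mu(X)-\mu(G(b))\le K\big(\mu(X)-\mu(\mathcal F_b(X))\big),\tag{4}$$

*and $e_t\le(n+1)(1-1/K)^t$ for all $t$. Consequently, for all integers $t\ge1$,*

$$\Pr[T(\varepsilon)>t]\le\frac{2(n+1)L\psi}{t}\,\ln\frac{n+1}{\varepsilon}.\tag{5}$$

*Proof.* Assume (3) for $f=\mu\circ G$. If $\mathcal F_b(X)=\emptyset$, then (4) holds because $K\ge1$.

Otherwise let $\delta=\mu(X)-\mu(\mathcal F_b(X))$. Each $R_i(X,b_i)$ lies between $\mathcal F_b(X)$ and $X$, so it is within $\delta$ of $X$. By Lemma 2.1 with $X'=X$, the box $X$ is a fixed point of $\mathcal F_{b+L\delta\mathbf 1}$. Hence

$$\mu(X)\le f(b+L\delta\mathbf 1)\le f(b)+K_0L\delta,$$

which is (4). For $X=X^t$ this reads $e_t\le K(e_t-e_{t+1})$, giving the geometric decay. For (5), choose $\eta$ so that $K=t/\ln((n+1)/\varepsilon)$. If this requires $\eta\ge1$, the bound is trivial. □

We remark that (4) justifies the usual stopping rule: on the event of the theorem, stopping when the progress is at most $\varepsilon/K$ leaves an error of at most $\varepsilon$.

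If all variables are integer with range $\{0,\dots,D\}$, then after scaling to $\Omega$ an error below $1/D$ is zero. Plain iteration thus finds the exact fixed point of the perturbed instance in $O(K\log(2nD))$ steps, with probability at least $1-\eta$. In the worst case this is the **NP**-hard problem of [4].

## 4 FBBT with linear equalities

No change of $d$ relaxes $Ex=d$, so the previous argument does not apply. We show instead that, for most $E$, a box that is nearly fixed by the equalities can be slightly modified so that it is exactly fixed by them. The inequalities then absorb the modification.

In this section we assume the following.

- **(A1)** All variables are continuous. The inequalities include variable bounds, perturbed like the others, which for every outcome of $b$ confine $x$ to $[\frac14,\frac34]^n$.
- **(A2)** $E$ has a fixed sign pattern with $N\ge1$ nonzero entries. Writing $a_{rj}=|E_{rj}|$, the logarithms of the nonzero $a_{rj}$ are independent, with densities at most $\phi$, where $\phi\ge1$. Two nonzero $a_{rj}$ in the same row always have ratio at most $\kappa$, where $\kappa\ge1$.
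- **(A3)** $d=E\hat x$ for some $\hat x\in\Omega$. This point may depend on $E$ and need not satisfy the inequalities.

For example, (A2) holds if each nonzero entry of an arbitrary matrix is multiplied by an independent factor $e^\xi$, with $\xi$ uniform on $[0,1/\phi]$. A *pair* $(r,j)$ always denotes a nonzero position.

### 4.1 The greatest width vector

For $\gamma\ge1$, let $W(E,\gamma)$ be the set of $w\in[0,1]^n$ such that

$$a_{rj}w_j\le\gamma\sum_{k\ne j}a_{rk}w_k\quad\text{for all pairs }(r,j).\tag{6}$$

This set is compact and closed under coordinatewise maxima, so it has a greatest element $\omega(E,\gamma)$. Put $\omega=\omega(E,1)$. Whenever $P_r(X)\neq\emptyset$ we have

$$a_{rj}\,w_j(P_r(X))\le\sum_{k\ne j}a_{rk}\,w_k(X).\tag{7}$$

Hence every nonempty fixed point has widths at most $\omega$.

**Lemma 4.1.** *Every nonzero entry of $\omega(E,\gamma)$ is at least $\kappa^{1-n}$.*

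*Proof.* If the vector is nonzero, its largest entry is $1$ by homogeneity. Suppose two consecutive positive values $y<y'$ among its entries satisfy $y'>\kappa y$. Call the entries at most $y$ small and the others large, and multiply the small ones by a factor slightly above $1$.

Rows without a large entry are only rescaled. In the other rows, (6) does not become harder for large $j$, and it holds for small $j$ because one large term already exceeds $a_{rj}w_j$. This contradicts maximality. So consecutive positive values have ratio at most $\kappa$. □

Set

$$\theta=\frac{\eta}{6\phi Nn^2\log_2(2\kappa)},$$

and let $E^{rj}$ be $E$ with entry $(r,j)$ multiplied by $1+\theta$. Call $E$ *regular* if

$$\omega(E,1+\theta)\le2\omega\qquad\text{and}\qquad\tfrac12\omega\le\omega(E^{rj},1)\le2\omega\ \text{ for all pairs }(r,j).\tag{8}$$

**Proposition 4.2.** *$E$ is regular with probability at least $1-\eta$.*

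*Proof.* Allow each inequality (6) its own factor $\gamma$. Fix a coordinate $k$, a level $h>0$, and all entries except $a=a_{rj}$. Let $I$ be the set of $a>0$ for which some solution $w\in[0,1]^n$ has $w_k\ge h$.

We claim that $I$ is an interval. Replacing $aw_j$ by a new variable $y$ gives a convex set of points $(w,y)$ that does not depend on $a$. If $a'<a<a''$ with $a',a''\in I$, then $y-aw_j$ is nonpositive at a witness for $a'$ and nonnegative at a witness for $a''$. It vanishes somewhere on the segment between them, so $a\in I$.

If (8) fails, two of the vectors being compared differ by a factor above $2$ in some coordinate $k$. By Lemma 4.1, used with $2\kappa$ for $E^{rj}$, the larger value is at least $(2\kappa)^{1-n}$. So there is a level $h=2^{-i}$, with $0\le i\le\lceil(n-1)\log_2(2\kappa)\rceil$, that exactly one of the two values reaches. There are at most $2n^2\log_2(2\kappa)$ choices of $(k,h)$. Fix one.

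If the second condition fails in this way for $(r,j)$, then exactly one of $a$ and $(1+\theta)a$ lies in $I$. Given the other entries, this confines $\ln a$ to two intervals of length at most $\theta$. The probability is at most $2\phi\theta$.

For the first condition, raise the $N$ factors from $1$ to $1+\theta$ one at a time, in a fixed order. At some step, say that of $(r,j)$, a solution $w$ with $w_k\ge h$ first appears. Let $I$ refer to the system just before this step, so that $a\notin I$. Then $\Sigma=\sum_{l\ne j}a_{rl}w_l$ satisfies $\Sigma<aw_j\le(1+\theta)\Sigma$. With $a'=\Sigma/w_j$ in place of $a$, the vector $w$ satisfies all inequalities of row $r$ with factor $1$. Hence $a'\in I$ and $a'<a\le(1+\theta)a'$. Therefore $\sup I\le a\le(1+\theta)\sup I$, which has probability at most $\phi\theta$.

Summing over $(r,j)$ and $(k,h)$ gives $3\phi\theta N\cdot2n^2\log_2(2\kappa)=\eta$. □

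Let $Y^t$ be the iterates from $\Omega$ under the equalities alone. Then $X^t\subseteq Y^t$ and $\hat x\in Y^t$.

**Lemma 4.3.** *Let $E$ be regular, $0<\zeta<1$ and $\Gamma=4n\kappa/\theta$. Then $w_j(Y^t)\le\max(2\omega_j,\zeta)$ for all $j$ and all*

$$t\ge t_0=\big\lceil 8n\theta^{-1}\ln(\Gamma^{n+1}/\zeta)\big\rceil .$$

*Proof.* Put $\zeta_0=\zeta\Gamma^{-n-1}$. Each term of $\sum_j\ln\max(w_j(Y^t),\zeta_0)$ is nonincreasing in $t$ and lies in $[\ln\zeta_0,0]$. Since $\ln(1+\theta/4)\ge\theta/8$, there is $t\le t_0$ such that the sum drops by at most $\ln(1+\theta/4)$ from $t$ to $t+1$. Write $v=w(Y^t)$.

One of the $n+1$ intervals $(\zeta\Gamma^{-i-1},\zeta\Gamma^{-i}]$, $0\le i\le n$, contains no entry of $v$. Call the entries above it large and the others small. Small entries are at most $\zeta$.

A large $v_j$ exceeds $\Gamma\zeta_0$, so $w_j(Y^{t+1})\ge(1-\theta/4)v_j$. In (7) the small entries contribute at most $n\kappa a_{rj}v_j/\Gamma=(\theta/4)a_{rj}v_j$. Hence

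$$(1-\theta/2)\,a_{rj}v_j\le\sum_{k\ne j,\ k\text{ large}}a_{rk}v_k .$$

As $(1+\theta)(1-\theta/2)\ge1$, setting the small entries to zero gives a member of $W(E,1+\theta)$. By (8), every large $v_j$ is at most $2\omega_j$. The widths do not increase afterwards. □

### 4.2 Repairing a nearly fixed box

Let $E$ be regular and $S=\{j:\omega_j>0\}$. Substitute $x_k=\hat x_k$ for $k\notin S$ and discard the rows that do not meet $S$. Use the coordinates $y_j=x_j/\omega_j$, and divide row $r$ by $\max_j a_{rj}\omega_j$. This gives the *normalized system* $Ay=d'$, in which the numbers $\alpha_{rj}=|A_{rj}|$ have maximum $1$ in each row. Put

$$p_{rj}(v)=\sum_{k\ne j}\alpha_{rk}v_k-\alpha_{rj}v_j .$$

Since $\omega\in W(E,1)$, we have $p_{rj}(\mathbf 1)\ge0$. In particular, each row has at least two nonzero entries.

By (8), $\omega(E^{rj},1)$ vanishes outside $S$, and in the new coordinates it is a vector $v^{rj}\in[\frac12,2]^S$. Its defining inequalities say that $v=v^{rj}$ satisfies

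$$p_{rj}(v)\ge\theta\alpha_{rj}v_j,\qquad p_{rk}(v)\ge-\theta\alpha_{rj}v_j\ \ (k\ne j),\qquad p_{qk}(v)\ge0\ \ (q\ne r).\tag{9}$$

For a box in $\mathbb R^S$ with centre $c$ and half-widths $\rho$, define the *margins*

$$M_{rj}=p_{rj}(\rho)-|A_rc-d'_r|.$$

For $\delta\ge0$, we have $M_{rj}\ge-\delta$ exactly when each of the two faces obtained by fixing $y_j$ at an endpoint contains a point with $|A_ry-d'_r|\le\delta$. So the equalities fix the box exactly when all margins are nonnegative.

**Proposition 4.4.** *Let $E$ be regular, $\delta\ge 0$ and $H=3000\,n^2N/\theta$. A box whose margins are all at least $-\delta$ is contained in a box at distance at most $H\delta$ whose margins are all nonnegative.*

*Proof.* Put $\tau=\theta/(16n)$. In each row, call two largest coefficients *leading*, and call the sum of the others the *tail*. A row is *thin* if its tail is at most $\tau$. Its leading coefficients are then $1$ and a number in $[1-\tau,1]$, because $p_{rj}(\mathbf 1)\ge0$. View each thin row as an edge joining its two leading variables.

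*Step 1: the thin rows form a forest.* Suppose they contain a cycle, possibly of length two. Let $r$ be one of its edges, with ends $j,k$, and let $v=v^{rj}$.

For any other edge $q$ of the cycle, with ends $i,l$, (9) gives $|\alpha_{qi}v_i-\alpha_{ql}v_l|\le2\tau$, and so $|v_i-v_l|\le4\tau$. Hence $|v_j-v_k|\le4(n-1)\tau$. For row $r$ we obtain

$$\theta\alpha_{rj}v_j\le p_{rj}(v)\le|v_j-v_k|+4\tau\le4n\tau=\theta/4 .$$

This contradicts $\alpha_{rj}v_j\ge(1-\tau)/2>1/4$.

*Step 2: a direction that raises the other margins.* Call a pair *ordinary* unless it is a leading position of a thin row. For each ordinary $(r,j)$ we find $v\in[0,2]^S$ with all $p_{qk}(v)\ge0$ and $p_{rj}(v)\ge\tau/4$.

If $p_{rj}(\mathbf 1)\ge\tau$, take $v=\mathbf 1$. This covers the ordinary pairs of thin rows, where $p_{rj}(\mathbf 1)\ge2-2\tau$.

Otherwise $r$ is not thin, and every other pair $(r,k)$ satisfies

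$$p_{rj}(\mathbf 1)+p_{rk}(\mathbf 1)=2\sum_{l\ne j,k}\alpha_{rl}>2\tau .$$

So $p_{rk}(\mathbf 1)>\tau>p_{rj}(\mathbf 1)$. Since $p_{rk}(\mathbf 1)-p_{rj}(\mathbf 1)=2(\alpha_{rj}-\alpha_{rk})$, we get $\alpha_{rj}=1$. By (9), the vector $v=\mathbf 1+\frac{\tau}{2\theta}v^{rj}$ has the required properties.

Summing these vectors gives $v^0\in[0,2N]^S$ with $p_{rj}(v^0)\ge0$ for all pairs and $p_{rj}(v^0)\ge\tau/4$ for all ordinary pairs.

*Step 3: repairing the thin rows.* For a thin row $r$ with ends $j,k$, put

$$\pi_r=A_rc-d'_r,\qquad\chi_r=\alpha_{rj}\rho_j-\alpha_{rk}\rho_k,\qquad z_r=\sum_{l\ne j,k}\alpha_{rl}\rho_l .$$

Then $\min(M_{rj},M_{rk})=z_r-|\pi_r|-|\chi_r|\ge-\delta$. As $z_r\ge0$, there are $\pi'_r$ and $\chi'_r$, within $\delta$ of $\pi_r$ and $\chi_r$ respectively, such that $|\pi'_r|+|\chi'_r|\le z_r$.

Root each tree of the forest, counting isolated variables as trees. Set $\xi=\beta=0$ and $h=1$ at the roots, and solve along the edges

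$$A_{rj}\xi_j+A_{rk}\xi_k=\pi'_r-\pi_r,\qquad\alpha_{rj}\beta_j-\alpha_{rk}\beta_k=\chi'_r-\chi_r,\qquad\alpha_{rj}h_j=\alpha_{rk}h_k .$$

Since $(1-\tau)^n\ge\frac12$, we have $|\xi|,|\beta|\le2n\delta$ and $\frac12\le h\le2$ coordinatewise. Thus $\beta'=\beta+8n\delta h$ satisfies $|\xi|\le\beta'\le18n\delta$. The box with centre $c+\xi$ and half-widths $\rho+\beta'$ contains the original box and is within $20n\delta$ of it.

In a thin row, $\chi_r$ has become $\chi'_r$. The new $|\pi_r|$ is at most $|\pi'_r|+\sum_{l\ne j,k}\alpha_{rl}|\xi_l|$, while $z_r$ has grown by $\sum_{l\ne j,k}\alpha_{rl}\beta'_l$. So both leading margins are nonnegative. Any margin $M_{rj}$ has changed by at least

$$\sum_{l\ne j}\alpha_{rl}(\beta'_l-|\xi_l|)-\alpha_{rj}(\beta'_j+|\xi_j|)\ge-20n\delta .$$

The ordinary margins are therefore at least $-21n\delta$.

Finally, add $(84n\delta/\tau)\,v^0$ to the half-widths. By Step 2 all margins become nonnegative. The total distance is at most $20n\delta+2688\,n^2N\delta/\theta\le H\delta$. □

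### 4.3 The convergence bound

**Theorem 4.5.** *Let $E$ satisfy (A2), and put*

$$K=4HLK_0=O\big(n^5N^2\phi\,\psi L\log(2\kappa)/\eta^2\big).$$

*With probability at least $1-\eta$, the matrix $E$ is regular. Fix a regular $E$, any $d$ satisfying (A3), and any inequalities satisfying (A1). If $b$ follows (P1) or (P2), then with probability at least $1-\eta$,*

$$T(\varepsilon)=O\big(K\log(\kappa K/\varepsilon)\big)\quad\text{for all }\varepsilon\in(0,1),$$

*with an absolute implied constant.*

*Proof.* The first claim is Prop. 4.2. For the second, use the weighted size

$$\nu(X)=1+\sum_{j\in S}w_j(X)/\omega_j,\qquad\nu(\emptyset)=0 .$$

Fixed points have widths at most $\omega$, so $f=\nu\circ G$ takes values in $[0,n+1]$. By Lemma 2.2, (3) holds for $f$ with probability at least $1-\eta$, and we assume it does.

Given $\varepsilon$, put $\zeta'=\varepsilon/(4K)$ and $\zeta=\zeta'/(n\kappa^n)$. Take $t\ge t_0$ as in Lemma 4.3, and write $X=X^t$. By Lemmas 4.1 and 4.3, $\nu(X)\le2n+1$, and for $k\notin S$ every point of $X_k$ is within $\zeta$ of $\hat x_k$. By (A1), $X\subseteq[\frac14,\frac34]^n$. We claim that $\tilde e_t=\nu(X^t)-f(b)\ge0$ satisfies

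$$\tilde e_{t+1}\le(1-1/K)\,\tilde e_t+\zeta'.\tag{10}$$

If $X^{t+1}=\emptyset$, then $\tilde e_{t+1}=0$. Otherwise let $\delta=\tilde e_t-\tilde e_{t+1}$.

Take a pair $(r,j)$ with $j\in S$, and an endpoint of $X_j$. Since $P_r(X)\supseteq X^{t+1}$, some $x\in X$ with $E_rx=d_r$ has $x_j$ within $\delta\omega_j$ of that endpoint. Move $x_j$ to the endpoint, and move $x_k$ to $\hat x_k$ for all $k\notin S$. The row is now violated by at most

$$a_{rj}\omega_j\delta+n\kappa a_{rj}\zeta\le a_{rj}\omega_j(\delta+\zeta').$$

So in the normalized system all margins of $X$ are at least $-(\delta+\zeta')$.

Put $\Delta=H(\delta+\zeta')$. Define $X'$ by enlarging the sides in $S$ as in Prop. 4.4 and replacing the other sides by $\{\hat x_k\}$. Then $P_r(X')=X'$ for every row, including those that do not meet $S$, and $\nu(X')\ge\nu(X)$. As $\omega\le\mathbf 1$, the box $X'$ is within $\Delta$ of $X$, and within $2\Delta$ of every box between $X^{t+1}$ and $X$.

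If $\Delta\le\frac14$, then $X'\subseteq\Omega$, and Lemma 2.1 shows that $X'$ is a fixed point of $\mathcal F_{b+2L\Delta\mathbf 1}$. By (3), $\tilde e_t\le2LK_0\Delta$. If $\Delta>\frac14$, then $\tilde e_t\le2n+1\le4LK_0\Delta$, because $LK_0\ge2(n+1)$. In both cases $\tilde e_t\le K(\delta+\zeta')$, which is (10).

Iterating (10) gives $\tilde e_t\le(2n+1)e^{-(t-t_0)/K}+\varepsilon/4$. The weights $1/\omega_j$ are at least $1$ and the sides outside $S$ have width at most $\zeta$, so $e_t\le\tilde e_t+n\zeta\le\tilde e_t+\varepsilon/4$. Hence

$$T(\varepsilon)\le t_0+\big\lceil K\ln((4n+2)/\varepsilon)\big\rceil .$$

Finally, $t_0=O(n^2\theta^{-1}\log(\kappa K/\varepsilon))$ and $n^2/\theta\le K$. □

We remark that no rank, conditioning or diagonal dominance assumption is made on $E$, and that the coefficient range $\kappa$ enters only through its logarithm.

## 5 Slow instances

We first show that the order $1/t$ in (5) is optimal, so the theorem cannot be turned into a bound on the expected number of iterations.

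**Proposition 5.1.** *Under (P1) there are two linear inequalities in two variables with $\Pr[T(\varepsilon)>t]=\min(1,1/(2\sigma t))$ for all $\varepsilon\in(0,1)$ and integers $t\ge1$. In particular, $T(\varepsilon)$ has infinite expectation.*

*Proof.* Take $x_1-x_2\le-\beta$ and $x_2-x_1\le-\beta$, with $\beta=\sigma-s$. Then $X^t=[t\beta,1-t\beta]^2$ while $2t\beta\le1$, and $X^t=\emptyset$ afterwards. For $\beta>0$ the limit is empty, so $T(\varepsilon)>t$ exactly when $\beta\le1/(2t)$. □

For linear equalities, noise on the right-hand sides alone does not help, even when the matrix has condition number $1$.

**Proposition 5.2.** *Let $0<q<1$. Consider $x_1+qx_2=d_1$ and $qx_1-x_2=d_2$, with any variable bounds containing $[\frac13,\frac23]^2$. For every $d$ whose solution $\hat x$ lies in $[0.45,0.55]^2$, we have $T(1/10)\ge q/(1-q)$.*

*Proof.* Let $B_\rho$ be the square with centre $\hat x$ and half-width $\rho$. One pass over the equalities maps $B_\rho$ to $B_{q\rho}$. Hence $B_{q^t/10}\subseteq X^t\subseteq B_{q^t}$. The limit is $\{\hat x\}$ and $e_t\ge0.4\,q^t$. So $T(1/10)\ge\ln4/\ln(1/q)\ge q/(1-q)$. □

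For nonlinear equalities, noise on the coefficients does not help either. An equality $g(x)=d$ is propagated as in Sect. 2.1, starting from $D_{\rm root}=U_{\rm root}\cap\{d\}$. For readability we do not rescale the next example to the unit cube. Its expressions have size $O(k)$, and its Lipschitz constants are bounded independently of $k$.

**Proposition 5.3.** *Let $k\ge5$, and consider*

$$c_1xy=d_1,\qquad(c_2y+c_3z^k)/x=d_2,\qquad3c_4z=d_3 .$$

*Start from any box that contains $[0.6,1.65]^2\times[0.3,0.4]$ and is contained in $[\frac12,2]^2\times[0,\frac12]$. For all values of the seven constants $c_i,d_i$ in $[0.99,1.01]$, we have $T(1/2)>2^{k-2}$.*

*Proof.* The last equation fixes $z=\hat z\in[0.32,0.35]$. The others then read $xy=a$ and $x=\beta y+c$, with $a,\beta\in[0.98,1.03]$ and $0<c\le1.03\cdot0.35^k$. Their positive solution has $\hat x\in[0.98,1.1]$ and $\hat y\in[0.9,1.1]$, and $\gamma=c/\hat x\le2^{-k}$.

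A nonempty fixed point satisfies

$$x^Uy^L=a=x^Ly^U,\qquad x^U=\beta y^U+c,\qquad x^L=\beta y^L+c .$$

These equations give $cy^L=cy^U$. So the greatest fixed point is the single point $(\hat x,\hat y,\hat z)$.

Let $B_\lambda=[\hat x/\lambda,\lambda\hat x]\times[\hat y/\lambda,\lambda\hat y]\times\{\hat z\}$, and take $\frac54\le\lambda\le\frac32$. The first and third equations leave $B_\lambda$ unchanged. The second can be written $x/\hat x-1=(1-\gamma)(y/\hat y-1)$. It keeps the range of $y$, and it keeps every value of $x/\hat x$ in

$$\big[\,1/\lambda+\gamma(1-1/\lambda),\ \lambda-\gamma(\lambda-1)\,\big]\supseteq\big[\,1/(\lambda-\gamma),\ \lambda-\gamma\,\big].$$

The inclusion uses $1-1/\lambda\le1/\lambda^2$ and $1/(\lambda-\gamma)\ge1/\lambda+\gamma/\lambda^2$. Thus one iteration maps $B_\lambda$ to a box containing $B_{\lambda-\gamma}$.

The initial box contains $B_{3/2}$. For $t\le2^{k-2}$ the iterate $X^t$ therefore contains $B_{5/4}$, whose width sum exceeds $1/2$. □

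The perturbations in Prop. 5.3 change only constants already present in the model. We do not know whether adding new random linear terms to nonlinear equalities restores a polynomial bound.
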